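\documentclass[11pt]{scrartcl}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Choosing a Small Agreeable Set of Items Truthfully}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A set of items is \emph{agreeable} to an agent if she values it no less than the items left out. Among $m$ items, there are always at most $(m+n)/2$ that form an agreeable set for $n$ agents. We ask how much of this guarantee survives when $n\geq 2$ agents with nonnegative additive utilities report strategically, and the mechanism must be truthful in expectation without using money. A mechanism that never fails to return an agreeable set must return all items whenever all utilities are positive. Allowing a small probability of failure changes the answer. For any fixed $\varepsilon>0$ and $m/2+nm^{1/2+\varepsilon}\leq k<m$, we show that the least failure probability of a truthful mechanism returning at most $k$ items is
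\[
\Theta\left(\left(1-\frac{k}{m}\right)\cdot\min\left\{1,\frac{n}{\log m}\right\}\right),
\]
and that this order is attained in polynomial time. Consequently, a set of $m/2+o(m)$ items can be chosen truthfully and made agreeable with probability $1-o(1)$ if and only if $n=o(\log m)$. The gain of a logarithmic factor is unavailable to mechanisms that use only rankings of the items or return sets of a fixed size.
\end{abstract}

\section{Introduction}

Many collective decisions amount to choosing a set of items that a group will share: the equipment to take on an expedition, the books to keep in a library, or the projects to fund. Every member would like to have all of the items, but there is a reason to keep the set small. A modest requirement in this situation is that the chosen set be \emph{agreeable}, meaning that no member would rather have the items that were left out.

This requirement is cheap to meet when the preferences are known. Suksompong \cite{Suksompong16} proved that for $n$ agents with monotonic preferences over $m$ items, some set of at most $(m+n)/2$ items is agreeable to everyone. For additive utilities, such a set can be found in polynomial time \cite{GoldbergHoIg22}. Manurangsi and Suksompong \cite{ManurangsiSu17,ManurangsiSu19} studied how well the smallest agreeable set of a given instance can be approximated, and obtained the tight ratio $\Theta(\log n)$ for additive utilities. Haviv \cite{Haviv22} gave further algorithms through a connection with Kneser graphs.

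All of these results take the agents at their word, and the agents have a clear reason to lie. If one member insists on the tent, then another member who also needs the tent does better by claiming that she cares only about the stove. Manurangsi and Suksompong \cite{ManurangsiSu17} closed their paper by asking what can be achieved with strategic agents. As far as we know, the question has not been addressed since.

In this paper, we answer it for $n\geq 2$ agents with nonnegative additive utilities. We consider randomized mechanisms without money that are truthful in expectation, and we assume no regularity beyond Borel measurability. It turns out that no useful approximation ratio is possible, and that a mechanism that always returns an agreeable set cannot leave out even one item when all utilities are positive. The quantity of interest is therefore the least failure probability $\delta^*(n,m,k)$ of a truthful mechanism that returns at most $k$ items. Our main result is that for any fixed $\varepsilon>0$ and $m/2+nm^{1/2+\varepsilon}\leq k<m$,
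\[
\delta^*(n,m,k)=\Theta\left(\left(1-\frac{k}{m}\right)\cdot\min\left\{1,\frac{n}{\log m}\right\}\right).
\]
Without incentives, $m/2+o(m)$ items suffice for any group of $o(m)$ agents. With incentives, they suffice with probability $1-o(1)$ exactly for groups of $o(\log m)$ agents.

In Section~\ref{sec:mechanism}, we present the mechanism. It lets any agent raise the probability of an item, at the price of lowering the probabilities of all items for the whole group. For every $\delta\in(0,1)$, it returns at most $m/2+O(n\sqrt m\cdot 2^{n/\delta})$ items and fails with probability at most $\delta$. The ingredients have precedents. Discarded resources have been used in place of payments \cite{HartlineRo08,ColeGkGo13}, our prices follow the logarithmic scoring rule \cite{Good52}, and the underlying votes between two lotteries are the duples of Barber\`a, Bogomolnaia, and van der Stel \cite{BarberaBoSt98}. Fixing truthful marginal probabilities and then rounding them fairly is an established approach for private goods \cite{MosselTa10,BabaioffFeMa26,MaTaWa26}.

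Next, in Sections~\ref{sec:value} and~\ref{sec:lower}, we prove the lower bound. Free riding is a familiar source of exact impossibility results for public goods (e.g., \cite{Peters18}), but we need a quantitative statement about all randomized mechanisms. The classical theorems do not supply one: Gibbard's \cite{Gibbard77} concerns ordinal mechanisms, Hylland's \cite{Hylland80} assumes unanimity, and both allow arbitrary preferences over the outcomes. Filos-Ratsikas and Miltersen \cite{FilosRatsikasMi14} discuss the difficulty of going beyond these classes. We build on the option sets of Barber\`a and Peleg \cite{BarberaPe90} and on their convexity \cite{Rochet87}, and derive two differential identities. These show that an agent who can secure an item for herself can also harm the others, and that the harm accumulates over the agents. The resulting bound holds for all $n\geq 2$, $m$, and $k$. We also show that for failure probability $\delta<1/8$, a size of $m/2+\Delta$ with $1\leq\Delta<m/9$ requires $\Delta$ to be exponential in $n/\delta$.

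Finally, in Section~\ref{sec:ordinal}, we consider truthful mechanisms that see only rankings of single items or that return sets of a fixed size. For $m\geq 4$, these fail with probability at least $(1-1/n)(1-k/m)$. Hence both the cardinal reports and the variable size of our mechanism are necessary.

\section{Preliminaries}

There is a set $N=\{1,\dots,n\}$ of $n\geq 2$ agents and a set $S=\{1,\dots,m\}$ of items. Agent $i$ has a utility vector $u_i\in\R^m_{\geq 0}$, and her utility for $T\subseteq S$ is $u_i(T)=\sum_{j\in T}u_{ij}$. We write $\one_T$ for the indicator vector of $T$, and put $\one=\one_S$ and $e_j=\one_{\{j\}}$.

\begin{definition}
A set $T\subseteq S$ is \emph{agreeable} to agent $i$ if $u_i(T)\geq u_i(S\setminus T)$.
\end{definition}

A \emph{mechanism} is a Borel measurable map from profiles $u=(u_1,\dots,u_n)$ to probability distributions over subsets of $S$. Let $f_j(u)$ be the probability that item $j$ is chosen, and call $f(u)\in[0,1]^m$ the vector of \emph{marginals}. The expected utility of agent $i$ is $\ip{u_i}{f(u)}$, so incentives depend only on the marginals.

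\begin{definition}
A mechanism is \emph{truthful} if for all $u$, $i$, and $u_i'$,
\begin{equation}\label{eq:truthful}
\ip{u_i}{f(u)}\geq\ip{u_i}{f(u_i',u_{-i})}.
\end{equation}
Its \emph{failure probability} is the supremum, over all profiles, of the probability that the output is not agreeable to every agent. We denote by $\delta^*(n,m,k)$ the infimum of the failure probabilities of truthful mechanisms that always return at most $k$ items.
\end{definition}

A mechanism with failure probability at most $\delta$ satisfies
\begin{equation}\label{eq:protect}
f_j(u)\geq 1-\delta\quad\text{whenever some agent reports }e_j.
\end{equation}
A mechanism is \emph{anonymous} if permuting the reports does not affect its output. Applying a uniformly random permutation to the reports preserves truthfulness, condition~\eqref{eq:protect}, and any bound on the size or the failure probability. We may therefore assume anonymity in our lower bounds.

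It will be convenient to allow other domains. A \emph{rule} on a cone $\Omega$ in a Euclidean space $V$ is a bounded Borel map $f:\Omega^n\to V$, and it is truthful if it satisfies~\eqref{eq:truthful}. Given a nonempty coalition $I\subseteq N$ and reports $u_{-I}$ of the other agents, the \emph{value function} of $I$ is
\[
W(x)=\ip{x}{f(x^I,u_{-I})},
\]
where $x^I$ indicates that every member of $I$ reports $x$. To \emph{merge} $I$ is to replace it by one agent whose report is copied to all of its members. The first part of the next lemma is standard (see \cite{Rochet87} and \cite[Lemma 2]{FilosRatsikasMi14}).

\begin{lemma}\label{lem:value}
Let $f$ be a truthful rule with $\|f\|\leq C$, and let $W$ be as above.
\begin{enumerate}
\item[(a)] We have $W(x)=\sup_{y_I}\ip{x}{f(y_I,u_{-I})}$, where $y_I$ ranges over all reports of the members of $I$. Hence $W$ is convex, positively homogeneous, and $C$-Lipschitz, $f(x^I,u_{-I})$ is a subgradient of $W$ at $x$, and merging $I$ gives a truthful rule.
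\item[(b)] If $W$ is differentiable at an interior point $x$ of $\Omega$, then $f(y_I,u_{-I})\to\nabla W(x)$ as $y_i\to x$ for all $i\in I$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), start from $(y_I,u_{-I})$ and change the reports in $I$ to $x$ one at a time. By truthfulness, $\ip{x}{f}$ never decreases.

For (b), start from $(x^I,u_{-I})$ and change the reports to $y_i$ one at a time. The change of agent $i$ does not decrease $\ip{y_i}{f}$, so it decreases $\ip{x}{f}$ by at most $2C\|y_i-x\|$. Every limit point $p$ of $f(y_I,u_{-I})$ thus satisfies $\ip{x}{p}\geq W(x)$. By (a), it also satisfies $\ip{x'}{p}\leq W(x')$ for all $x'\in\Omega$. So $p$ is a subgradient at $x$, which means that $p=\nabla W(x)$.
\end{proof}

\section{Truthful Mechanisms}
\label{sec:mechanism}

In this section, $k<m$ is an integer, and we assume that $\Delta:=k-m/2$ is at least $\sqrt{2mn(n+1)}$. Running times refer to rational inputs and to an algorithm that can flip coins with rational biases.

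\begin{theorem}\label{thm:mechanism}
Under these assumptions, there is a polynomial time truthful mechanism that always returns at most $k$ items and has failure probability at most
\[
4\left(1-\frac km\right)\frac{n}{\ell},\qquad\text{where }\ \ell=\left\lfloor\log_2\frac{\Delta^2}{mn(n+1)}\right\rfloor.
\]
\end{theorem}

For a target $\delta\in(0,1)$, take the least $k$ with $\Delta\geq\sqrt{2mn(n+1)}\cdot2^{n/\delta}$, and return all items if this $k$ is at least $m$. Then $\ell\geq 2n/\delta$, so the theorem gives size $m/2+O(n\sqrt m\cdot 2^{n/\delta})$ and failure probability at most $\delta$.

The mechanism has a main branch, which always returns an agreeable set, and a rare second branch, which returns a random set. An agent who asks for an item in the main branch pays by shrinking the set in the second branch. There are $\ell$ geometrically increasing prices, and each one buys a $1/\ell$ fraction of the item's missing probability. The agent thus obtains the item in full while paying only an $O(1/\ell)$ fraction of its value.

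We begin with the rounding step. Put
\[
\eta=\frac{\Delta}{2m(n+1)}\qquad\text{and}\qquad p_j=\max_{i\in N}\frac{u_{ij}}{u_i(S)},
\]
where $0/0=0$. Note that $\sum_jp_j\leq n$. The following lemma combines the methods of Beck and Fiala \cite{BeckFi81} and Srinivasan \cite{Srinivasan01}.

\begin{lemma}\label{lem:rounding}
Given a profile and $y\in[0,1]^m$ with $\sum_jy_j\leq k$, one can sample in polynomial time a set $T$ with marginals $y$ and $|T|\leq k$. If $y_j\geq\frac12+(n+1)\eta$ for all $j$, and $y_j=1$ whenever $p_j>\eta$, then $T$ is always agreeable to all agents.
\end{lemma}

\begin{proof}
Start with $x=y$. While $x$ has more than $n+1$ fractional coordinates, find a nonzero vector $w$ that is supported on them and orthogonal to $\one,u_1,\dots,u_n$. Move to one of the two endpoints of the segment $(x+\R w)\cap[0,1]^m$, with the probabilities that keep the expectation equal to $x$. Each step makes another coordinate integral. Then continue in the same way with $w=e_j-e_{j'}$ for fractional coordinates $j\neq j'$. If one fractional coordinate remains, round it at random. The resulting set $T$ has marginals $y$ and size at most $\lceil\sum_jy_j\rceil\leq k$.

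Under the additional hypotheses, at the end of the first phase we have $\ip{u_i}{x}=\ip{u_i}{y}\geq(\frac12+(n+1)\eta)u_i(S)$. At most $n+1$ coordinates change afterwards. Each of them has $y_j<1$, and hence $u_{ij}\leq\eta u_i(S)$. Therefore $u_i(T)\geq u_i(S)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mechanism}]
Define
\[
\beta=\frac{m-k}{m-\Delta},\qquad \tau=\frac n\Delta,\qquad \lambda=\frac{2n\beta}{(1-\beta)\ell}.
\]
Since $k-\Delta=m/2$, we have
\begin{equation}\label{eq:beta}
1-\beta=\frac{m}{2(m-\Delta)}\geq\frac12+\frac{\Delta}{2m}=\frac12+(n+1)\eta,
\end{equation}
and $\lambda=4(1-k/m)n/\ell$. The set of prices is $\mathcal T=\{\tau,2\tau,\dots,2^{\ell-1}\tau\}$. By the choice of $\ell$, it is nonempty and every price is at most $\eta$.

Say that item $j$ is \emph{bought} at price $t\in\mathcal T$ if $p_j>t$. Let $c_j$ be the number of prices at which $j$ is bought, and let $Z$ be the sum of these prices over all items. The prices paid for item $j$ sum to at most $2p_j$, so $0\leq Z\leq 2n$. The mechanism applies Lemma~\ref{lem:rounding} to one of two vectors:
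\begin{itemize}
\item with probability $\frac1{1+\lambda}$, to the vector $y$ given by $y_j=1-\beta+\beta c_j/\ell$;
\item with probability $\frac\lambda{1+\lambda}$, to the vector $(1-\beta)\left(1-\frac{Z}{2n}\right)\one$.
\end{itemize}

(Size) At most $n/\tau=\Delta$ items have $c_j>0$. Hence $\sum_jy_j\leq m-\beta(m-\Delta)=k$. The second vector is coordinatewise at most $y$.

(Agreeability) If $p_j>\eta$, then $c_j=\ell$ and $y_j=1$. By \eqref{eq:beta} and Lemma~\ref{lem:rounding}, the first branch always returns an agreeable set. The failure probability is therefore at most $\lambda$.

(Truthfulness) Since $\lambda(1-\beta)/(2n)=\beta/\ell$, the overall marginals are
\[
f(u)=(1-\beta)\one+\frac{\beta}{(1+\lambda)\ell}\sum_{j\in S}\ \sum_{t\in\mathcal T:\ p_j>t}(e_j-t\one).
\]
Consider agent $i$ and a pair $(j,t)$. If another agent's report already makes $p_j>t$, then the term $e_j-t\one$ is present whatever $i$ reports. Otherwise, a truthful report makes the term present exactly when $u_{ij}-tu_i(S)>0$, that is, exactly when the term has positive value to her. So a truthful report is optimal for all pairs $(j,t)$ simultaneously.
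\end{proof}

When $n$ is large compared with $\log m$, it is better to offer the agents no choice at all. The next mechanism uses the reports only to correlate the items.

\begin{theorem}\label{thm:constant}
Under the same assumptions, there is a polynomial time truthful mechanism with constant marginals that always returns at most $k$ items and has failure probability at most
\[
\frac{1-k/m}{1-2n(n+1)/\Delta}\leq2\left(1-\frac km\right).
\]
\end{theorem}

\begin{proof}
Let $B=\{j:p_j>\eta\}$, so that $|B|\leq n/\eta\leq\Delta<m/2$. Put $\beta'=(m-k)/(m-n/\eta)$. This is the stated bound, and it is at most the number $\beta$ in \eqref{eq:beta}. Let $y_j=1-\beta'$ for $j\notin B$. With probability $1-\beta'$, set $y_j=1$ for all $j\in B$, and otherwise set $y_j=0$ for all $j\in B$. In both cases $\sum_jy_j\leq m-\beta'(m-|B|)\leq k$, and we apply Lemma~\ref{lem:rounding}. The output is agreeable in the first case. Every item has marginal $1-\beta'$ at every profile, so the mechanism is truthful.
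\end{proof}

\section{The Influence of a Single Agent}
\label{sec:value}

We now develop the tools for the lower bounds. For an anonymous truthful rule $f$, define
\begin{align*}
h_z(x)&=\ip{x}{f(z,\dots,z,x)},\\
R_v(x)&=\ip{x}{f(x,\dots,x,x)}-\ip{x}{f(x,\dots,x,v)}.
\end{align*}
The function $h_z$ describes what one agent can obtain when everyone else reports $z$. The function $R_v$ describes the harm that one agent does to an otherwise unanimous group by reporting $v$. By Lemma~\ref{lem:value}, both functions are positively homogeneous and Lipschitz, with a constant that does not depend on $z$ or $v$. Moreover, $R_v\geq0$ and $R_v(v)=0$. The goal of this section is to compare the second derivatives of $h_z$ and $R_v$.

A truthful rule need not even be continuous, so we first smooth it. We do so by applying the same random linear map to all reports, which preserves truthfulness exactly. Call a rule on an open cone \emph{regular} if it, and every rule obtained from it by merging agents, is infinitely differentiable on the set of profiles whose reports are linearly independent. The following lemma is proved in Appendix~\ref{app:smoothing}.

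\begin{lemma}\label{lem:smoothing}
Let $\mathcal D$ be either $\R^d_{\geq0}$ or $\R^d$, let $f$ be an anonymous truthful rule on $\mathcal D$, and let $\varepsilon\in(0,1)$. There exist an open cone $\Omega\supseteq\mathcal D\setminus\{0\}$, which is either convex or equal to $\R^d\setminus\{0\}$, and a random matrix $G$ within operator distance $\varepsilon$ of the identity, such that $G\Omega\subseteq\mathcal D$ and
\[
\bar f(u)=\E\left[G^{\top}f(Gu_1,\dots,Gu_n)\right]
\]
is a regular anonymous truthful rule on $\Omega$.
\end{lemma}

The functions $\bar h_z$ and $\bar R_v$ of the rule $\bar f$ are $\E[h_{Gz}(Gx)]$ and $\E[R_{Gv}(Gx)]$. By the Lipschitz property, for each fixed $x\in\mathcal D\setminus\{0\}$,
\begin{equation}\label{eq:transfer}
\bar h_z(x)=\E[h_{Gz}(x)]+O(\varepsilon)\qquad\text{and}\qquad\bar R_v(x)=\E[R_{Gv}(x)]+O(\varepsilon),
\end{equation}
uniformly in $z$ and $v$.

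For the rest of this section, $f$ is a regular truthful rule on a cone $\Omega\subseteq\R^d$ as in Lemma~\ref{lem:smoothing}. We assume anonymity only where we say so. At a linearly independent profile $u$, let $J_i(u)$ be the Jacobian of $f$ with respect to $u_i$. By Lemma~\ref{lem:value}, it is the Hessian of the value function of agent $i$. Hence it is symmetric and positive semidefinite, and homogeneity gives $J_i(u)u_i=0$. Our first observation is that $J_i$ depends on another agent's report only through the direction in which that report lies, as seen from $u_i$.

\begin{lemma}\label{lem:direction}
For $j\neq i$, the matrix $J_i(u)$ does not change when $u_j$ is replaced by any vector $su_j+tu_i\in\Omega$ with $s>0$.
\end{lemma}

\begin{proof}
The array $\partial^2f_a/\partial u_{ib}\,\partial u_{jc}$ is symmetric in $a,b$ because $J_i$ is symmetric, and in $a,c$ because $J_j$ is symmetric. It is therefore symmetric in all three indices. Differentiating $J_iu_i=0$ with respect to $u_j$ shows that the array vanishes when one index is contracted with $u_i$. Differentiating $J_ju_j=0$ with respect to $u_i$ shows the same for $u_j$. Taking $c$ as the contracted index, we see that $J_i$ has derivative zero as $u_j$ moves within the plane spanned by $u_i$ and $u_j$. The half-plane $\{su_j+tu_i:s>0\}$ meets $\Omega$ in a convex set, on which the profile remains linearly independent.
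\end{proof}

Let $x\in\Omega$, and let $z_j\in\R^d$ for $j\neq i$ be vectors that form a linearly independent family together with $x$. We write $J_i(x;(z_j)_{j\neq i})$ for the value of $J_i$ when agent $i$ reports $x$ and each agent $j$ reports $x+tz_j$, for small $t>0$. By Lemma~\ref{lem:direction}, this does not depend on $t$, is continuous in its arguments, and is unchanged when $z_j$ is replaced by $sz_j+s'x$ with $s>0$. In particular, $J_i(u)=J_i(u_i;u_{-i})$. The point of the notation is that $z_j$ need not lie in $\Omega$, so we can reverse it even when utilities must be nonnegative.

The next lemma splits the Hessian of a coalition among its members.

\begin{lemma}\label{lem:split}
Let $W$ be the value function of a coalition $I$ given the reports $u_{-I}$. Let $x\in\Omega$, and let $(y_i)_{i\in I}$ be vectors with $y_{i_0}=0$ for some $i_0\in I$. Suppose that $x$, the vectors $y_i$ with $i\neq i_0$, and the reports in $u_{-I}$ are linearly independent. Then
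\[
\nabla^2W(x)=\sum_{i\in I}J_i\bigl(x;(y_j-y_i)_{j\in I\setminus\{i\}},u_{-I}\bigr).
\]
\end{lemma}

\begin{proof}
For $x'$ in a small ball around $x$ and small $t>0$, put
\[
F_t(x')=f\bigl((x'+ty_i)_{i\in I},u_{-I}\bigr).
\]
This profile is linearly independent. Since $x'+ty_j=(x'+ty_i)+t(y_j-y_i)$, the chain rule shows that the Jacobian of $F_t$ at $x'$ is
\[
\sum_{i\in I}J_i\bigl(x'+ty_i;(y_j-y_i)_{j\in I\setminus\{i\}},u_{-I}\bigr).
\]
As $t\to0$, this converges uniformly on the ball to the same expression with $t=0$. By regularity, $W$ is smooth on the ball, so $F_t\to\nabla W$ pointwise by Lemma~\ref{lem:value}(b). Hence the limit of the Jacobians is the Jacobian of $\nabla W$.
\end{proof}

We can now prove the two identities on which the lower bounds rest.

\begin{lemma}\label{lem:key}
Suppose that $f$ is also anonymous and that $2\leq n\leq d$. For $x\in\Omega$ and $z\in\R^d\setminus\R x$, there are positive semidefinite matrices $Q(x;z)$, unchanged when $z$ is replaced by $sz+tx$ with $s>0$, such that:
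\begin{enumerate}
\item[(a)] if $z\in\Omega$, then $\nabla^2h_z(x)=Q(x;z)$ and $\nabla^2R_z(x)=Q(x;-z)$;
\item[(b)] the sum $Q(x;z)+Q(x;-z)$ does not depend on $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Merge agents $1,\dots,n-1$ to obtain a regular truthful rule with two agents. Let $P(x;z)$ and $Q(x;z)$ be the matrices $J_1(x;z)$ and $J_2(x;z)$ of this rule. For $z\in\Omega$, they are the Hessians of $x\mapsto\ip{x}{f(x,\dots,x,z)}$ and of $h_z$, respectively. Let $H(x)=\ip{x}{f(x,\dots,x)}$. Applying Lemma~\ref{lem:split} to the two-agent rule, with $y_1=0$ and $y_2=z$, gives
\begin{equation}\label{eq:two}
\nabla^2H(x)=P(x;z)+Q(x;-z).
\end{equation}
Since $\nabla^2R_z(x)=\nabla^2H(x)-P(x;z)$, this proves (a).

By \eqref{eq:two}, part (b) follows if we show that $P(x;z)+P(x;-z)$ does not depend on $z$. Fix $z,z'\notin\R x$. As $n\leq d$, we can choose $y_1=0$ and $y_2,\dots,y_{n-1}$ so that both $(x,y_2,\dots,y_{n-1},z)$ and $(x,y_2,\dots,y_{n-1},z')$ are linearly independent. For $i<n$, let $w^i$ be the list of vectors $y_j-y_i$ with $j<n$ and $j\neq i$. Apply Lemma~\ref{lem:split} to $f$ and the coalition $\{1,\dots,n-1\}$, with agent $n$ reporting $x\pm tz$ for a small $t>0$. This gives
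\begin{equation}\label{eq:members}
P(x;z)+P(x;-z)=\sum_{i<n}\bigl[J_i(x;w^i,z)+J_i(x;w^i,-z)\bigr].
\end{equation}

Now fix $i<n$, and let $W_i$ be the value function of the coalition $\{i,n\}$ when every other agent $j$ reports $x+t(y_j-y_i)$. Apply Lemma~\ref{lem:split} to this coalition, with the vector $0$ for agent $i$ and $z$ for agent $n$. We obtain
\[
\nabla^2W_i(x)=J_i(x;w^i,z)+J_n(x;w^i,-z),
\]
where in each term the last argument belongs to the other member of the pair. By anonymity, the second term equals $J_i(x;w^i,-z)$. So the right-hand side of \eqref{eq:members} is $\sum_{i<n}\nabla^2W_i(x)$. The same computation applies to $z'$, with the same functions $W_i$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

We start with a simple observation, which explains why we measure size in the worst case and not against the optimum of each instance. In contrast to the ratio $O(\log n)$ of \cite{ManurangsiSu17}, truthful mechanisms have approximation ratio $\Omega(m)$ for every constant failure probability below $1/3$.

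\begin{theorem}\label{thm:ratio}
For every truthful mechanism with failure probability at most $\delta$, there is a profile at which a single item is agreeable to all agents, but the output has expected size at least $(1-3\delta)m/2$.
\end{theorem}

\begin{proof}
Let every agent value item $1$ at $m$ and each other item at $1$. A set is then agreeable if and only if it contains item $1$. If the expected size is $s$, each agent has expected utility at most $s+m-1$. Suppose that agent $2$ reports $\one-e_1$ instead. With probability at least $1-\delta$, the output contains item $1$ and at least half of the other items. Truthfulness gives $s+m-1\geq(1-\delta)(3m-1)/2$, which implies the claim.
\end{proof}

The next theorem is our main lower bound.

\begin{theorem}\label{thm:lower}
Let $n\geq2$. If a truthful mechanism satisfies \eqref{eq:protect} and has expected size at most $k$ at every profile, then
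\[
\delta\geq\left(1-\frac km\right)\cdot\frac{n-1}{n+\lceil\log_2m\rceil+2}.
\]
\end{theorem}

The hypothesis concerns only agents who value a single item. The bound therefore also applies to relaxations of agreeability, such as $u_i(T)\geq\alpha\cdot u_i(S\setminus T)$ for any $\alpha>0$.

The proof runs as follows. An agent who asks for one item receives it almost surely, but an agent who asks for all items receives only a $k/m$ fraction of them. We pass from the second report to the first by halving the requested set about $\log_2m$ times. By Lemma~\ref{lem:key}, what the agent gains at each halving is bounded by the harm that one agent can do. Hence some report does harm of order $(1-k/m)/\log m$ to a typical item. We fix one agent to this report and repeat the argument with the remaining agents. The first step is the following lemma.

\begin{lemma}\label{lem:step}
Let $f$ be an anonymous truthful rule on $\R^m_{\geq0}$ with $2\leq n\leq m$ agents, and let $U\subseteq S$ have size $L\geq2$. Let $z\in\R^m_{\geq0}$ be a vector that is not a linear combination of $\one_A$ and $\one_B$ for any disjoint $A,B\subseteq U$. Suppose that
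\[
\sum_{j\in U}h_{z'}(e_j)-h_{z'}(\one_U)\geq\gamma
\]
for all $z'\in\R^m_{\geq0}$ in a neighborhood of $z$. Then
\[
\sup_{v}\sum_{j\in U}R_v(e_j)\geq\frac{\gamma}{\lceil\log_2L\rceil+3}.
\]
\end{lemma}

\begin{proof}
Smooth $f$ by Lemma~\ref{lem:smoothing}. By \eqref{eq:transfer}, for small $\varepsilon$ the smoothed rule satisfies the hypothesis at $z'=z$ with $\gamma-O(\varepsilon)$ in place of $\gamma$, and the supremum increases by at most $O(\varepsilon)$. We may thus assume that $f$ is regular, and let $\varepsilon\to0$ at the end. Let $X$ denote the supremum over nonzero $v\in\R^m_{\geq 0}$.

Let $A,B\subseteq U$ be disjoint and nonempty, and put $a=\one_A$ and $b=\one_B$. A point $x$ of the open segment between $a$ and $b$ is not a multiple of $a$, $b$, or $z$. Moreover, $-b=sa+tx$ for some $s>0$ and $t\in\R$. By Lemma~\ref{lem:key},
\begin{align*}
\nabla^2R_a(x)+\nabla^2R_b(x)-\nabla^2h_z(x)&=Q(x;-a)+Q(x;a)-Q(x;z)\\
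&=Q(x;-z),
\end{align*}
which is positive semidefinite. So the continuous function $R_a+R_b-h_z$ is convex on the closed segment. By homogeneity, its value at $a+b$ is at most the sum of its values at $a$ and $b$. Using $R_a(a)=R_b(b)=0$ and $R_a,R_b\geq0$, we obtain
\[
h_z(a)+h_z(b)-h_z(a+b)\leq R_a(b)+R_b(a).
\]
The convex hull of $\{e_j:j\in B\}$ contains no multiple of $a$, so $R_a$ is convex on it by Lemma~\ref{lem:key}(a). Hence $R_a(b)\leq\sum_{j\in B}R_a(e_j)$, and similarly for $R_b(a)$. Altogether,
\begin{equation}\label{eq:defect}
h_z(\one_A)+h_z(\one_B)-h_z(\one_{A\cup B})\leq\sum_{j\in B}R_{\one_A}(e_j)+\sum_{j\in A}R_{\one_B}(e_j).
\end{equation}

For $1\leq s\leq L$, let $\psi(s)$ be the average of $h_z(\one_A)$ over the sets $A\subseteq U$ of size $s$. For $s\geq2$, put $p=\lfloor s/2\rfloor$ and $q=\lceil s/2\rceil$, and choose disjoint sets $A,B\subseteq U$ of sizes $p$ and $q$ uniformly at random. Given $A$, each item of $U\setminus A$ lies in $B$ with probability $q/(L-p)$. The first sum in \eqref{eq:defect} therefore has expectation at most $Xq/(L-p)$, and the second at most $Xp/(L-q)$. Since $p\leq L/2$ and $q\leq2L/3$,
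\[
\psi(p)+\psi(q)-\psi(s)\leq\frac XL\left(s+\frac{pq}{L-p}+\frac{pq}{L-q}\right)\leq\frac XL\left(s+\frac{5pq}{L}\right).
\]
We have $\lceil\log_2p\rceil\leq\lceil\log_2q\rceil=\lceil\log_2s\rceil-1$ and $3p^2+3q^2+5pq\leq3s^2$. Induction on $s$ now gives
\[
s\psi(1)-\psi(s)\leq\frac XL\left(s\lceil\log_2s\rceil+\frac{3s^2}L\right).
\]
For $s=L$, the left-hand side is $\sum_{j\in U}h_z(e_j)-h_z(\one_U)$ and the right-hand side is $X(\lceil\log_2L\rceil+3)$.
\end{proof}

We next show that the harm accumulates. Given an anonymous truthful mechanism and a list $\pi$ of at most $n-2$ reports, fix the first agents to these reports. What remains is an anonymous truthful rule $f^\pi$ with at least two agents. We denote its functions by $h^\pi_z$ and $R^\pi_v$.

\begin{lemma}\label{lem:accumulate}
Consider an anonymous truthful mechanism satisfying \eqref{eq:protect}, and let $U\subseteq S$. If $\sup_v\sum_{j\in U}R^\pi_v(e_j)\geq c$ for every list $\pi$ of at most $n-2$ reports, then $\delta|U|\geq(n-1)c$.
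\end{lemma}

\begin{proof}
For a list $\pi$ of at most $n-1$ reports, let $\Psi(\pi)=\sum_{j\in U}f_j(\pi,e_j,\dots,e_j)$. Then $\Psi(\emptyset)\leq|U|$, and \eqref{eq:protect} gives $\Psi(\pi)\geq(1-\delta)|U|$. If $\pi$ has length at most $n-2$, anonymity gives
\[
\Psi(\pi)-\Psi(\pi,v)=\sum_{j\in U}R^\pi_v(e_j).
\]
For any $c'<c$, we can therefore append $n-1$ reports in turn, each of which decreases $\Psi$ by at least $c'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $n\geq m$, consider a profile in which each vector $e_j$ is reported by some agent. Then $k\geq(1-\delta)m$, which is stronger than the claim.

Suppose that $n<m$, so $m\geq3$, and assume that the mechanism is anonymous. Take $U=S$ and $z=(1,2,\dots,m)$. This vector has at least three distinct nonzero entries, so it is not a linear combination of two disjoint indicator vectors. For all $\pi$ and $z'$, we have $h^\pi_{z'}(e_j)\geq1-\delta$ and $h^\pi_{z'}(\one)\leq k$. Lemma~\ref{lem:step} thus applies to every $f^\pi$ with $\gamma=(1-\delta)m-k$. By Lemma~\ref{lem:accumulate},
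\[
\delta m\geq(n-1)\cdot\frac{(1-\delta)m-k}{\lceil\log_2m\rceil+3},
\]
and rearranging proves the theorem.
\end{proof}

Combining the upper and lower bounds gives our main result.

\begin{theorem}\label{thm:main}
Let $n\geq2$.
\begin{enumerate}
\item[(a)] A truthful mechanism with failure probability $0$ returns $S$ whenever all reported utilities are positive.
\item[(b)] Fix $\varepsilon>0$. For sufficiently large $m$ and all integers $k$ with $m/2+nm^{1/2+\varepsilon}\leq k<m$,
\[
\delta^*(n,m,k)=\Theta\left(\left(1-\frac km\right)\cdot\min\left\{1,\frac n{\log m}\right\}\right),
\]
where the implied constants depend only on $\varepsilon$. If in addition $n/\log m\to\infty$, then $\delta^*(n,m,k)=(1+o(1))(1-k/m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), Theorem~\ref{thm:lower} shows that the supremum of the expected size over all profiles is $m$. By Lemma~\ref{lem:value}(a), this supremum is attained when everyone reports $\one$, so the output at that profile is $S$. Now change the reports one at a time to any positive vectors. Each agent could have kept her unique best outcome $S$ by not changing her report, so the output remains $S$.

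For (b), we have $\Delta^2/(mn(n+1))\geq\frac23m^{2\varepsilon}$. Hence Theorems~\ref{thm:mechanism} and~\ref{thm:constant} apply for large $m$, with $\ell=\Omega(\log m)$, and they match Theorem~\ref{thm:lower} up to a constant factor. Since $\Delta<m/2$, we also have $n(n+1)/\Delta\leq\Delta m^{-1-2\varepsilon}\cdot\frac32=o(1)$. The last claim then follows from Theorems~\ref{thm:constant} and~\ref{thm:lower}.
\end{proof}

In particular, $m/2+o(m)$ items suffice for failure probability $o(1)$ exactly when $n=o(\log m)$. For sizes closer to $m/2$, the same method replaces $\log m$ in the lower bound by the logarithm of the excess. The excess over $m/2$, which is at most $n/2$ without incentives, thus becomes exponential in $n/\delta$.

\begin{theorem}\label{thm:excess}
Let $n\geq2$ and $1\leq\Delta<m/9$. A truthful mechanism that always returns at most $m/2+\Delta$ items has failure probability at least
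\[
\min\left\{\frac18,\ \frac{n-1}{6\log_2(144\Delta)}\right\}.
\]
\end{theorem}

\begin{proof}
Assume that the mechanism is anonymous and has failure probability $\delta\leq1/8$. Then $n<m$, since otherwise we would have $(1-\delta)m\leq m/2+\Delta$ as in the proof of Theorem~\ref{thm:lower}. Take any $U$ of size $L=\lceil8\Delta\rceil\leq9\Delta<m$, and let $z=\one_{S\setminus U}$.

If $z'$ is close enough to $z$, every set that is agreeable under $z'$ contains at least $(m-L)/2$ items outside $U$. Such an output contains at most $L/2+\Delta$ items of $U$. In the profile that defines $h^\pi_{z'}$, at least one agent reports $z'$, so
\[
h^\pi_{z'}(\one_U)\leq(1-\delta)\left(\frac L2+\Delta\right)+\delta L\leq\frac{11L}{16}.
\]
As $h^\pi_{z'}(e_j)\geq7/8$ for all $j$, Lemma~\ref{lem:step} applies with $\gamma=3L/16\geq L/6$. Finally, $\lceil\log_2L\rceil+3\leq\log_2(144\Delta)$, and Lemma~\ref{lem:accumulate} gives the claim.
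\end{proof}

\section{Ordinal Preferences and Fixed Size}
\label{sec:ordinal}

Without incentives, rankings of single items are enough to find an agreeable set of size $m/2+o(m)$ for a constant number of agents \cite{ManurangsiSu17}. We show that this is no longer true for truthful mechanisms with small failure probability. Call a mechanism \emph{ordinal} if its output distribution depends only on each agent's weak order over single items.

\begin{theorem}\label{thm:fixed}
Let $n\geq2$ and $m\geq4$. Consider a truthful mechanism that satisfies \eqref{eq:protect} and has expected size at most $k$ at every profile. If it is ordinal, or if its expected size is the same at all profiles, then
\[
\delta\geq\left(1-\frac1n\right)\left(1-\frac km\right).
\]
\end{theorem}

The reason is that the size of the output can no longer serve as a currency. Adding a multiple of $\one$ to a utility vector then leaves the agent's preferences unchanged, and every report has an exact opposite.

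\begin{proof}
We first reduce the ordinal case to the other one. For $t>0$, the vectors $u_i$ and $\one+tu_i$ induce the same ranking. Applying \eqref{eq:truthful} to $\one+tu_i$ and letting $t\to0$ gives $\ip{\one}{f(u)}\geq\ip{\one}{f(u_i',u_{-i})}$ for all $u$ and $u_i'$. So no agent can change the expected size, and it is constant.

We may now assume that the expected size is exactly $k$ and that the mechanism is anonymous. We may also assume that $n<m$, as in the proof of Theorem~\ref{thm:lower}. Let $V$ be the orthogonal complement of $\one$, whose dimension $m-1$ is at least $\max\{n,3\}$. For $x\in V$, put $\iota(x)=x-(\min_jx_j)\one\in\R^m_{\geq0}$. Fix a list $\pi$ of at most $n-2$ reports, and define
\[
g(x_1,x_2,\dots)=f^\pi(\iota(x_1),\iota(x_2),\dots)-\frac km\one.
\]
This is an anonymous truthful rule on all of $V$, with values in $V$. Let $\bar h_z$ and $\bar R_v$ be the functions of its smoothing from Lemma~\ref{lem:smoothing}, and fix a nonzero $z\in V$.

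By Lemma~\ref{lem:key}(a), the function $\bar h_z-\bar R_{-z}$ has zero Hessian on $V\setminus\R z$. This set is connected because $\dim V\geq3$. Being continuous and homogeneous, the function is therefore linear. The vectors $\tilde e_j=e_j-\one/m$ sum to zero, so
\[
\sum_{j\in S}\bar h_z(\tilde e_j)=\sum_{j\in S}\bar R_{-z}(\tilde e_j).
\]
We have $\iota(\tilde e_j)=e_j$ and $\ip{\tilde e_j}{g}=f^\pi_j-k/m$. By \eqref{eq:protect} and \eqref{eq:transfer}, the left-hand side is at least $(1-\delta)m-k-O(\varepsilon)$, and the right-hand side is at most $\sup_v\sum_jR^\pi_v(e_j)+O(\varepsilon)$. Letting $\varepsilon\to0$ and applying Lemma~\ref{lem:accumulate} with $U=S$ gives $\delta m\geq(n-1)((1-\delta)m-k)$, which is the claim.
\end{proof}

For constant expected size, Theorem~\ref{thm:constant} shows that this bound is tight up to a constant factor whenever $k\geq m/2+\sqrt{2mn(n+1)}$.

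\section{Conclusion}

We have studied the cost of truthfulness in choosing an agreeable set for two or more agents with additive utilities. Guaranteed agreeability is incompatible with leaving out any item at positive profiles. Agreeability with high probability is compatible with leaving out almost half of the items, provided that the group has $o(\log m)$ members. For sizes from $m/2+nm^{1/2+\varepsilon}$ up to $m-1$, we determined the optimal failure probability up to a constant factor.

Several questions remain. First, for small $\delta$ and sizes below $m/2+m/9$, our bounds on the necessary excess over $m/2$ are $2^{\Omega(n/\delta)}$ and $\sqrt m\cdot2^{O(n/\delta)}$, up to constant factors. We do not know whether the excess must grow with $m$ when $n$ and $\delta$ are fixed. Second, the mechanism of Theorem~\ref{thm:mechanism} relies on risk neutrality. It is open whether a lottery over deterministic truthful mechanisms can also return $m/2+o(m)$ items with vanishing failure probability. Third, our lower bounds carry over to any class of utilities that contains the additive ones, but our mechanisms do not. It would be interesting to know whether a vanishing failure probability is possible for submodular or general monotonic utilities.

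\appendix

\section{Smoothing a Truthful Rule}
\label{app:smoothing}

\begin{proof}[Proof of Lemma~\ref{lem:smoothing}]
Let $G$ have a smooth density $\kappa$ on $\R^{d\times d}$ whose support is compact and lies within operator distance $\varepsilon$ of the identity. If $\mathcal D=\R^d$, take $\Omega=\R^d\setminus\{0\}$. If $\mathcal D=\R^d_{\geq0}$, choose the support to consist of matrices with positive entries, and let $\Omega$ be the set of vectors $x$ such that $Gx$ has positive entries for every $G$ in the support. This is an open convex cone containing $\mathcal D\setminus\{0\}$.

The map $\bar f$ is bounded, Borel, and anonymous. For every $G$ in the support,
\[
\ip{u_i}{G^\top f(Gu_i',Gu_{-i})}=\ip{Gu_i}{f(Gu_i',Gu_{-i})}
\]
is maximized at $u_i'=u_i$. Taking expectations shows that $\bar f$ is truthful.

It remains to prove regularity. Merging agents commutes with smoothing, so it suffices to show that the smoothing of an arbitrary rule is smooth at linearly independent profiles. Write a profile as a matrix $Y$ whose columns are the reports, and extend $f$ by zero outside its domain. Let $Y_0$ have independent columns, and let $Y_0^+$ be a left inverse of $Y_0$. For $Y$ near $Y_0$, the matrix
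\[
M=M(Y)=\mathrm{Id}+(Y-Y_0)Y_0^+
\]
is invertible and satisfies $MY_0=Y$. Substituting $G'=GM$ gives
\[
\bar f(Y)=|\det M|^{-d}\,(M^{-1})^{\top}\int (G')^{\top}f(G'Y_0)\,\kappa(G'M^{-1})\,dG'.
\]
The factor $f(G'Y_0)$ is bounded and does not depend on $Y$, and $\kappa$ is smooth with compact support. We may therefore differentiate under the integral any number of times.
\end{proof}

\end{document}
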